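\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{theoremalpha}{Theorem}
\renewcommand{\thetheoremalpha}{\Alph{theoremalpha}}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\intr}{int}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Ell}{\mathcal E_n}
\newcommand{\T}{\mathcal T}
\newcommand{\one}{\mathbf1}
\newcommand{\ff}{\mathbf f}
\newcommand{\mm}{\mathbf m}
\newcommand{\ii}{\mathrm i}

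\title[The Shapes of Exact Max-Cut Optimal Faces]{The Shapes of Optimal Faces of Exact Max-Cut Semidefinite Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, up to affine isomorphism, which convex bodies are optimal faces of exact Max-Cut semidefinite relaxations. They are the spectrahedra defined by a linear matrix inequality that has rank one at a vertex. Equivalently, the gauge from that vertex is a rational function passing a positivity test of explicit size. Each such body occurs with a unique optimal cut, and occurs for a simple unweighted graph precisely when it has an affine copy that is semialgebraic over the rationals. A polytope occurs if and only if it is a pyramid. For every polytope of dimension at least two and every prescribed set of cuts, we find the exact number of graph vertices needed, which classifies the polyhedral faces of every elliptope. We also list all two-dimensional exact faces together with their cuts. Finally, the failure of von Neumann's inequality in three variables yields a four-dimensional spectrahedron with a rational gauge that is the optimal face of no exact instance.
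\end{abstract}

\maketitle

\section{Introduction}
An instance of Max-Cut on $n$ vertices is a symmetric nonnegative matrix $W$ with zero diagonal. The Goemans--Williamson relaxation \cite{GW95} maximizes
\[
\frac14\sum_{i\ne j}W_{ij}(1-X_{ij})
\qquad\text{over the elliptope}\qquad
\Ell=\{X\in\mathbb S^n:X\succeq0,\ \diag X=\one\}.
\]
The feasible matrices of rank one are the cut matrices $xx^\top$, $x\in\{-1,1\}^n$. The maximizers form the optimal face $F^*(W)$, and the instance is \emph{exact} if this face contains a cut matrix.

Bhardwaj, Chen and Narayanan \cite{BCN} study when an exact optimal face is the convex hull of its cuts. In that case it is a simplex \cite{LP96}. Their hardness proof builds faces of a second kind: pyramids with the only cut at the apex and an ellipsoid-fitting set as base \cite[Lemma~6.1]{BCN}. They also give a two-dimensional face with exactly two cuts \cite[Example~4.3]{BCN}. We ask which convex bodies can appear at all. Does the presence of one cut among the optima restrict the shape of the whole optimal face?

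Say that $W$ \emph{realizes} a convex body $F\subset\R^k$ if there is an affine bijection from $F$ onto $F^*(W)$. The points sent to cut matrices are the \emph{cut points} of the realization. Suppose that $0\in F$. The \emph{tangent cone} $C$ is the closure of $\R_{\ge0}F$, and $0$ is a \emph{vertex} if $C$ contains no line. The \emph{gauge}
\[
\gamma(y)=\inf\{t>0:y/t\in F\}\qquad(y\in\intr C)
\]
describes the far side of the body, as seen from the origin. For a form $f$, let $\mm(y)$ list the monomials of degree $\deg f$, and define the vector $\ff$ by $f(y)=\ff^\top\mm(y)$. Our main result answers the question in two ways, first through a matrix pencil and then through the cone and the gauge alone.

\begin{theoremalpha}[Classification; Sections~\ref{sec:prelim}--\ref{sec:gauge}]\label{thm:A}
For a convex body $F\subset\R^k$ containing the origin, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
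\item Some instance realizes $F$ with $0$ as a cut point.
\item The origin is a vertex, and $F=\{y:A(y)\succeq0\}$ for an affine pencil with $\rank A(0)=1$.
\item The cone $C$ is spectrahedral and contains no line, $\gamma=g/f$ for coprime forms $f,g$, and there is a linear pencil $G$ with
\begin{equation}\label{eq:test}
G(y)\mm(y)=g(y)\ff\quad(y\in\R^k),
\qquad
x^\top G(y)x\le0\quad(y\in C,\ x\perp\ff).
\end{equation}
\end{enumerate}
When these hold, a strictly complementary instance realizes $F$ with $0$ as its only cut point. A connected simple unweighted graph realizes $F$ with $0$ as its only cut point if and only if, in addition, some affine copy of $F$ is semialgebraic over $\Q$.
\end{theoremalpha}

The necessity of (b) is elementary; vertices of the elliptope and related sets are studied in \cite{LP95,dCST15}. The converse must express arbitrary linear equations on a matrix through unit-diagonal constraints, with no new degree of freedom and no increase of rank at the origin. The gadgets of \cite[Lemma~7.4]{BCN} express such equations up to a projection. We obtain an isomorphism by replicating the block of the pencil that vanishes at the cut.

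As a special case, every compact spectrahedron is a facet of an exact optimal face, and hence a face of an elliptope (Corollary~\ref{cor:universal}). This parallels the universality of traveling salesman polytopes among $0/1$-polytopes \cite{BS96}. The statement about graphs requires no rational description of the pencil. For example, the pyramid over a regular pentagon is the optimal face of an exact simple graph. Bhardwaj and Narayanan \cite{BN26} solve the realization problem for a different invariant, the rank of a unique optimum.

Although its facets can be arbitrary, an exact optimal face is itself strongly constrained. Call a point of a polytope an \emph{apex} if exactly one facet misses it. The polytopes with an apex are the pyramids.

\begin{theoremalpha}[Polytopes; Section~\ref{sec:polytopes}]\label{thm:B}
Let $P$ be a polytope of dimension $k\ge2$ with $N$ facets, and let $V\subseteq P$, possibly empty. An instance on $n$ vertices realizes $P$ with $V$ as its set of cut points if and only if every member of $V$ is an apex and
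\[
n\ge
\begin{cases}
\binom{N+1}2-k,&\text{if $V$ contains every apex of $P$},\\[2pt]
\binom{N+2}2-k,&\text{otherwise}.
\end{cases}
\]
Moreover, $P$ is affinely isomorphic to a face of $\Ell$ if and only if $n\ge\binom{N+1}2-k$.
\end{theoremalpha}

Laurent and Poljak determined the possible dimensions of polyhedral faces of $\Ell$ \cite{LP96}, and Tropp showed that simplicial faces spanned by cuts are abundant \cite{Tropp18}. The case $N=k+1$ of Theorem~\ref{thm:B} is the Laurent--Poljak condition $k(k+1)\le2(n-1)$. The theorem determines the polytopes themselves. A square first appears at $n=8$ and a cube at $n=18$, and neither is ever the optimal face of an exact instance. A square pyramid is an exact optimal face from $n=12$ onward.

In the plane we can also treat curved bodies with any prescribed set of cuts.

\begin{theoremalpha}[Planar faces; Section~\ref{sec:plane}]\label{thm:C}
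Let $F\subset\R^2$ be a convex body and let $V\subseteq F$ be nonempty. Some instance realizes $F$ with $V$ as its set of cut points if and only if, in suitable affine coordinates $(x,z)$, one of the following holds.
\begin{enumerate}[label=(\roman*)]
\item $V=\{0\}$, and $F$ is the closure of
\[
\Bigl\{(x,z):|x|<z,\ \ \alpha z+\beta x+\sum_j\frac{c_jx^2}{z-\lambda_jx}\le1\Bigr\},
\]
where the sum is finite and possibly empty, $c_j>0$, and $|\lambda_j|\le1$.
\item $V=\{(\pm1,0)\}$, and $F=\{(x,z):0\le z\le1,\ x^2\le(1-z)(1-\theta z)\}$ with $0<\theta\le1$.
\item $F$ is a triangle and $V$ is its vertex set.
\end{enumerate}
\end{theoremalpha}

Thus a planar face with two cuts is a triangle or is bounded by a chord and an arc of a hyperbola. These bodies already occur in $\mathcal E_4$, whose faces are described in \cite{LP96}; the theorem shows that larger graphs produce no others. General planar spectrahedra, characterized by Helton and Vinnikov \cite{HV07}, form a much larger class.

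One might hope to replace \eqref{eq:test} by the requirement that $F$ be a spectrahedron. This is not possible.

\begin{theoremalpha}[Rationality is not sufficient; Section~\ref{sec:example}]\label{thm:D}
There is a four-dimensional compact spectrahedron whose gauge from one of its vertices is rational, but which no exact instance realizes.
\end{theoremalpha}

The obstruction comes from operator theory. The gauge at a cut is a Schur complement of a linear pencil, a representation studied by Bessmertny\u{\i} \cite{Bess02} and related to Agler's decompositions \cite{Agler90} in \cite{KV04}. It therefore obeys a form of von Neumann's inequality. We convert the Kaijser--Varopoulos counterexample to that inequality \cite{Var74} into a convex body.

\subsection{Notation and organisation}
The space $\mathbb S^n$ of real symmetric matrices carries the trace inner product. A \emph{pencil} is an affine map into some $\mathbb S^r$; it is rational if its coefficients are. A \emph{convex body} is a compact convex subset of $\R^k$, $k\ge1$, with nonempty interior, and a \emph{facet} is a face of dimension $k-1$. A cone is spectrahedral if it equals $\{y:K(y)\succeq0\}$ for a linear pencil $K$. An instance is \emph{strictly complementary} if the range of some optimal matrix is the kernel of an optimal dual slack. We write $e_j$ for coordinate vectors and $E_{jj}=e_je_j^\top$.

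Section~\ref{sec:prelim} gives a normal form at a cut and a bound on facets. Section~\ref{sec:realization} constructs the realizing instances, and Section~\ref{sec:gauge} proves the gauge criterion. Section~\ref{sec:low} treats polytopes and planar faces. Section~\ref{sec:example} proves Theorem~\ref{thm:D}, using a determinantal identity established in the appendix. Section~\ref{sec:conclusion} lists what remains open.

\section{Optimal faces seen from a cut}\label{sec:prelim}
We work in the ellipsoid-fitting coordinates of \cite{SCPW12,BCN}. For $B\in\R^{n\times r}$ with rows $b_i^\top$, put
\[
\T(B)=\{Q\in\mathbb S^r:Q\succeq0,\ b_i^\top Qb_i=1\ (1\le i\le n)\}.
\]
Repeating a row or changing its sign leaves this set unchanged. If $\T(B)$ is nonempty and bounded, then $B$ has full column rank, because $Bz=0$ makes $zz^\top$ a recession direction. The map $Q\mapsto BQB^\top$ is then injective and preserves rank. If $\T(B)$ contains a positive definite matrix, its affine hull is the solution set of the $n$ equations.

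The first part of the next lemma is standard, and the second adapts the certificate used in \cite[Section~6]{BCN}.

\begin{lemma}\label{lem:fitting}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Every nonempty face of $\Ell$ equals $B\T(B)B^\top$ for a matrix $B$ of full column rank such that $\T(B)$ contains a positive definite matrix.
\item Suppose that $\T(B)$ is nonempty and bounded, and that each row of $B$ lies in the span of the others. After sign changes of the rows, $B\T(B)B^\top=F^*(W)$ for an instance on $n$ vertices with positive edge weights and an optimal dual slack whose kernel is $\range B$. If $B$ is rational, the weights can be integers.
\end{enumerate}
\end{lemma}
\begin{proof}
A face with $X_0$ in its relative interior is $\{X\in\Ell:\range X\subseteq\range X_0\}$ \cite{RG95,LP96}. For (i), let the columns of $B$ be a basis of $\range X_0$.

In (ii), the subspace $\ker B^\top$ lies in no coordinate hyperplane, so it contains a vector $p$ with no zero entry. Change row signs to make $p>0$. Let $\Pi$ be the orthogonal projector onto $\ker B^\top$. For large $\lambda$, the matrix $Z=\Pi+\lambda pp^\top$ is positive semidefinite and entrywise positive, with kernel $\range B$. Put $W_{ij}=4Z_{ij}$ for $i\ne j$. On $\Ell$ the objective equals $\one^\top Z\one-\langle Z,X\rangle$. The last term is nonnegative and vanishes exactly on the nonempty set $B\T(B)B^\top$. Hence this set is the optimal face and $Z$ is an optimal slack. For rational $B$, choose $p$ and $\lambda$ rational and clear denominators.
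\end{proof}

The hypothesis on the rows in (ii) can always be met by listing each row twice.

\begin{proof}[Proof of Theorem~\ref{thm:A}, (a)$\Rightarrow$(b)]
By Lemma~\ref{lem:fitting}(i), a realization extends to an affine bijection $A:\R^k\to\aff\T(B)$, and $F=\{y:A(y)\succeq0\}$. The cut points are the points of $F$ where $A$ has rank one. In off-diagonal coordinates, a cut matrix is a vertex of the cube $[-1,1]^{\binom n2}$, which contains $\Ell$. Its tangent cone in the optimal face therefore contains no line.
\end{proof}

A pencil of rank one at the origin displays both the cone and the gauge.

\begin{lemma}\label{lem:normal}
Suppose that a convex body $F\ni0$ is defined by a pencil of rank one at the origin. Then it is defined by a pencil that is positive definite on $\intr F$ and has the form
\begin{equation}\label{eq:normal}
A(y)=\begin{pmatrix}1-a(y)&h(y)^\top\\h(y)&K(y)\end{pmatrix},
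\end{equation}
where $a$, $h$ and $K$ are linear maps into $\R$, $\R^d$ and $\mathbb S^d$. For this pencil,
\begin{equation}\label{eq:gauge}
C=\{y:K(y)\succeq0\},\qquad \intr C=\{y:K(y)\succ0\},\qquad \gamma=a+h^\top K^{-1}h.
\end{equation}
The origin is a vertex if and only if the map $K$ is injective.
\end{lemma}
\begin{proof}
Let $e\in\intr F$ and $A(e)x=0$. The affine function $x^\top A(y)x$ is nonnegative on $F$ and zero at $e$, so it vanishes identically. Hence $A(y)x=0$ on $F$, and then for all $y$. Remove this common kernel and apply a congruence to obtain \eqref{eq:normal}. Boundedness of $F$ forces $d\ge1$.

Since $K(e)\succ0$, the cone $\{K\succeq0\}$ has interior $\{K\succ0\}$ and is the closure of that interior. It contains $F$. If $K(y)\succ0$ and $t>0$, a Schur complement shows that $y/t\in F$ exactly when $t\ge a(y)+h(y)^\top K(y)^{-1}h(y)$. This proves \eqref{eq:gauge}. Finally, $C\cap(-C)$ is the kernel of the map $K$.
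\end{proof}

The rank at a point also limits the facets that can avoid it.

\begin{lemma}\label{lem:facets}
Let a convex body $F$ be defined by a pencil $A$ of order $r$ that is positive definite on $\intr F$. Then $F$ has at most $r$ facets, and at most $\rank A(v)$ of them miss a given point $v\in F$. If $F$ has exactly $r$ facets, then exactly $\rank A(v)$ of them miss $v$. In particular, at most one facet misses a cut point.
\end{lemma}
\begin{proof}
The determinant of the homogenized pencil is a nonzero form of degree $r$. It vanishes on each facet, so it is divisible by the homogenization of each facet's affine function $\ell_j$. Fix $e\in\intr F$ and restrict to the line $(1,e)+s(1,v)$. Then $\prod_j(\ell_j(e)+s\ell_j(v))$ divides $\det(A(e)+sA(v))$, with constant quotient if there are $r$ facets. The degree of the product in $s$ counts the facets missing $v$. The degree of the determinant is $\rank A(v)$, because $A(e)\succ0$.
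\end{proof}

\section{Replication and realization}\label{sec:realization}
A linear equation $\langle M,R\rangle=1$ with $M=\sum_{j=1}^m u_ju_j^\top$ is a single fitting equation for the block diagonal matrix $I_m\otimes R$. Permuting the vectors $u_j$ and changing their signs gives further fitting equations, and these can enforce the block structure. Replicating all of $R$ would destroy the point of rank one. We therefore replicate only the block $K$ in \eqref{eq:normal}. The vertex condition is what ties the copies to the original block.

\begin{proposition}[Replication]\label{prop:replication}
Let $A$ have the form \eqref{eq:normal}, with $K$ injective and $\{y:A(y)\succeq0\}$ bounded. No positive definite value of $A$ is required. There are $m\ge2$ and a matrix $B$ such that
\begin{equation}\label{eq:replication}
\T(B)=\{A(y)\oplus(I_m\otimes K(y)):A(y)\succeq0\}.
\end{equation}
The only member of rank one is the one with $y=0$. If $A$ is rational, then $B$ can be rational.
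\end{proposition}
\begin{proof}
\emph{Choosing positive definite equations.} The affine space $\mathcal A=\{A(y):y\in\R^k\}$ misses the zero matrix, because $K$ is injective. Hence it is the solution set of the equations $\langle M,R\rangle=1$, where $M$ ranges over
\[
\mathcal M=\{M:\langle M,A(y)\rangle=1\text{ for all }y\}
=\left\{\begin{pmatrix}1&c^\top\\c&S\end{pmatrix}:
\langle S,K(y)\rangle=a(y)-2c^\top h(y)\text{ for all }y\right\}.
\]
By boundedness, the direction space of $\mathcal A$ contains no nonzero positive semidefinite matrix. Its orthogonal complement therefore contains a positive definite matrix, and a positive multiple of that matrix lies in $\mathcal M$. Choose positive definite $M_1,\ldots,M_s$ that affinely span $\mathcal M$, and let $c_1,\ldots,c_s$ be their off-diagonal blocks. Injectivity of $K$ means that every linear function of $y$ has the form $\langle S,K(y)\rangle$. Thus every $c\in\R^d$ occurs in $\mathcal M$, and
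\begin{equation}\label{eq:span}
\aff\{c_1,\ldots,c_s\}=\R^d.
\end{equation}
Let $\mathcal M_0$ consist of the $M_i$ and all their pairwise midpoints.

\smallskip\noindent\emph{The rows.} For each $M\in\mathcal M_0$ we have $S-cc^\top\succ0$. For small $\varepsilon>0$ we can therefore write
\[
S-cc^\top=\sum_{j=1}^mu_ju_j^\top,
\]
where the list $u_1,\ldots,u_m$ includes the zero vector, two copies of every $\varepsilon e_l$, and every $\varepsilon(e_l+e_{l'})$ with $l<l'$. Padding with zeros makes $m$ independent of $M$. The rows of $B$ are all the vectors
\[
b=(1,\ c,\ \sigma_1u_{\pi(1)},\ \ldots,\ \sigma_mu_{\pi(m)}),
\]
where $M\in\mathcal M_0$, $\sigma\in\{-1,1\}^m$, and $\pi$ is a permutation. For $Q=A(y)\oplus(I_m\otimes K(y))$ we get $b^\top Qb=\langle M,A(y)\rangle=1$. This $Q$ is positive semidefinite exactly when $A(y)$ is.

\smallskip\noindent\emph{Forcing equal diagonal blocks.} Conversely, let a symmetric $Q$ satisfy all the equations $b^\top Qb=1$. Write its blocks as $Q_{ij}$, $0\le i,j\le m$, with block $0$ corresponding to $(1,c)$. For fixed $M$ and $\pi$, the value $b^\top Qb$ does not depend on $\sigma$. The coefficients of $\sigma_j$ and of $\sigma_i\sigma_j$ therefore vanish:
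\[
(1,c^\top)Q_{0j}u_{\pi(j)}=0,\qquad u_{\pi(i)}^\top Q_{ij}u_{\pi(j)}=0\qquad(i,j\ge1,\ i\ne j).
\]
The two copies of each $\varepsilon e_l$, together with \eqref{eq:span}, show that $Q$ is block diagonal. Next place a listed vector $u$ in position $i$ and the zero vector in position $j$, and exchange them. This gives $u^\top Q_{ii}u=u^\top Q_{jj}u$. The vectors $e_l$ and $e_l+e_{l'}$ determine a quadratic form, so $Q_{11},\ldots,Q_{mm}$ all equal one matrix $K'$.

\smallskip\noindent\emph{Matching the original block.} Write $Q_{00}=R+([0]\oplus E)$, where the lower right block of $R$ is $K'$. The equations now read
\[
\langle M,R\rangle+c^\top Ec=1\qquad(M\in\mathcal M_0).
\]
Comparing the equation at $(M_i+M_j)/2$ with the average of those at $M_i$ and $M_j$ gives $(c_i-c_j)^\top E(c_i-c_j)=0$. By polarization, $(c_i-c_1)^\top E(c_j-c_1)=0$ for all $i,j$. Hence $E=0$ by \eqref{eq:span}. It follows that $R\in\mathcal A$, which proves \eqref{eq:replication}.

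\smallskip\noindent\emph{Rank and rationality.} For $y\ne0$ we have $K(y)\ne0$, so the rank in \eqref{eq:replication} is at least $m$. If $A$ is rational, choose the $M_i$ and $\varepsilon$ rational. A rational positive definite matrix is a finite sum of matrices $uu^\top$ with $u$ rational: diagonalize it by a rational congruence, and write each pivot $p/q$ as a sum of $pq$ copies of $1/q^2$. Thus all rows can be rational.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}, (b)$\Rightarrow$(a)]
Apply Proposition~\ref{prop:replication} to the pencil of Lemma~\ref{lem:normal}. List each row twice and apply Lemma~\ref{lem:fitting}(ii). The resulting instance realizes $F$ with $0$ as its only cut point. For $y\in\intr F$, the matrix in \eqref{eq:replication} is positive definite. The corresponding optimum has range equal to $\range B$, so the instance is strictly complementary.
\end{proof}

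\begin{corollary}\label{cor:universal}
Every nonempty compact spectrahedron is affinely isomorphic to a facet of the optimal face of an exact instance.
\end{corollary}
\begin{proof}
In coordinates on its affine hull, write the spectrahedron as $\{x:A_0+L(x)\succeq0\}$ with $L$ linear. The pencil $[1-t]\oplus[t]\oplus(tA_0+L(x))$ defines a pyramid over it. The apex $(t,x)=0$ is a vertex, and the pencil has rank one there.
\end{proof}

\subsection{Algebraic coefficients and simple graphs}
To reach unweighted graphs we need a rational pencil. Proposition~\ref{prop:replication} allows pencils with no positive definite value, and this freedom lets us select one conjugate of an algebraic number by rational constraints. The device is a matrix version of Hermite's quadratic forms for locating real roots \cite[Chapter~4]{BPR06}.

\begin{lemma}\label{lem:algebraic}
Let $A$ satisfy the hypotheses of Proposition~\ref{prop:replication} and have real algebraic coefficients. There is a rational pencil $A'$ satisfying the same hypotheses and a linear map that sends $\{A'\succeq0\}$ bijectively onto $\{A\succeq0\}$.
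\end{lemma}
\begin{proof}
The coefficients lie in $\Q(\alpha)$ for a real algebraic number $\alpha$, of degree $D$ say. For each complex conjugate $\rho$ of $\alpha$ over $\Q$, let $a_\rho,h_\rho,K_\rho$ be the maps on $\mathbb C^k$ obtained by replacing $\alpha$ with $\rho$. Each $K_\rho$ is injective, since a nonzero minor has nonzero conjugates.

The new variables are the coefficients of a vector $Y\in\R[t]^k$ of degree less than $D$. Put $\omega_\rho=(1,\rho,\ldots,\rho^{D-1})^\top$, and for $p\in\Q[t]$ define
\[
\widehat K(Y)=\sum_\rho K_\rho(Y(\rho)),\qquad
H_p(Y)=\sum_\rho p(\rho)\,\omega_\rho\omega_\rho^\top\otimes K_\rho(Y(\rho)).
\]
Define $\widehat a$ and $\widehat h$ in the same way as $\widehat K$. These maps are linear, and their coefficients are field traces, hence rational. Choose $\chi\in\Q[t]$ positive at $\alpha$ and negative at every other real $\rho$. Set
\[
A'=\begin{pmatrix}1-\widehat a&\widehat h^\top\\\widehat h&\widehat K\end{pmatrix}\oplus H_1\oplus H_\chi.
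\]

At the coefficient vector of $x\in\R[t]^d$, of degree less than $D$, the quadratic form of $H_p(Y)$ has the value
\[
\sum_\rho p(\rho)\,x(\rho)^\top K_\rho(Y(\rho))\,x(\rho).
\]
By interpolation, the values $x(\rho)$ are arbitrary subject to $x(\bar\rho)=\overline{x(\rho)}$. Suppose that $H_1(Y)$ and $H_\chi(Y)$ are positive semidefinite. For real $\rho\ne\alpha$, the matrix $K_\rho(Y(\rho))$ is then both positive and negative semidefinite. For nonreal $\rho$, replacing $x(\rho)$ by $\ii x(\rho)$ negates the contribution of the pair $\rho,\bar\rho$, so that contribution vanishes identically. In both cases $K_\rho(Y(\rho))=0$, and hence $Y(\rho)=0$.

It follows that $A'(Y)\succeq0$ exactly when $Y(\rho)=0$ for all $\rho\ne\alpha$ and $A(Y(\alpha))\succeq0$. Thus $Y\mapsto Y(\alpha)$ is the required bijection, and $\{A'\succeq0\}$ is bounded. The same interpolation shows that $H_1(Y)=0$ forces $Y=0$. The lower block of $A'$ is therefore injective.
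\end{proof}

\begin{proof}[Proof of the statement about simple graphs in Theorem~\ref{thm:A}]
For rational $W$, the set $F^*(W)$ is semialgebraic over $\Q$ by quantifier elimination. Some coordinate projection maps its affine hull bijectively onto $\R^k$. This proves necessity.

Conversely, assume (b) and take an affine copy of $F$ that is semialgebraic over $\Q$. Its vertices form a countable set, because their normal cones have disjoint nonempty interiors. This set is semialgebraic over $\Q$, so it is finite and consists of algebraic points. After translating the distinguished vertex to the origin, the body is semialgebraic over the real algebraic numbers.

The existence of a defining pencil \eqref{eq:normal} of a given order, with $K$ injective, is a first-order statement over that field. By Lemma~\ref{lem:normal} and the Tarski--Seidenberg transfer principle, there is such a pencil with algebraic coefficients. Lemma~\ref{lem:algebraic}, Proposition~\ref{prop:replication} and Lemma~\ref{lem:fitting}(ii) give a realization with positive integer weights and a single cut point. Finally, \cite[Lemma~7.6]{BCN} states that for an exact instance with nonnegative integer weights and connected support, there is a connected simple graph and a rank-preserving affine bijection between the two optimal faces.
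\end{proof}

\section{Reading the criterion from the gauge}\label{sec:gauge}
Condition (b) ranges over pencils of every order. We now show that the degree of the gauge bounds the part of the pencil that matters. The reason is that its kernel vector can have no poles beyond those of the gauge. Knese proves an analogous degree bound for Agler decompositions of rational inner functions \cite{Knese11}.

For the pencil of Lemma~\ref{lem:normal}, index the first coordinate by $0$ and put
\[
G_0(y)=E_{00}-A(y),\qquad u=-K^{-1}h,\qquad w=(1,u^\top)^\top.
\]
Then $G_0$ is linear, and \eqref{eq:gauge} gives the identity of rational functions
\begin{equation}\label{eq:kernel}
G_0(y)w(y)=\gamma(y)e_0.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:A}, (b)$\Leftrightarrow$(c)]
Assume (b). By Lemma~\ref{lem:normal}, the cone $C$ is spectrahedral and $\gamma=g/f$ for coprime forms $f,g$.

\smallskip\noindent\emph{Clearing the poles.} Fix $e\in\intr C$. Differentiating \eqref{eq:gauge} in the direction $e$ gives $\partial_e\gamma=a(e)-2h(e)^\top u-u^\top K(e)u$. Since $h(e)=-K(e)u(e)$, this becomes
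\[
\gamma(e)-\partial_e\gamma(y)=(u(y)-u(e))^\top K(e)(u(y)-u(e)).
\]
After multiplication by $f(y)^2$, the left side is a polynomial. As $K(e)\succ0$, the vector $fu$ is bounded on every bounded set of real points at which it is defined.

Write one of its entries as $p/q$ in lowest terms. Then $q$ divides $\det K$. Hence $q$ is a form with $q(e)\ne0$, and $s\mapsto q(y+se)$ has only real roots for every real $y$. If $q$ were nonconstant, this polynomial would have a root. For generic $y$ that root would not be a root of $p(y+se)$, because the resultant of coprime polynomials is nonzero. This contradicts boundedness. Thus $fw$ is a vector of forms of degree $\deg f$.

\smallskip\noindent\emph{Compressing the pencil.} Write $fw=L\mm$, where the constant matrix $L$ has first row $\ff^\top$, and put $G=L^\top G_0L$. By \eqref{eq:kernel}, $G\mm=f\gamma L^\top e_0=g\ff$. If $x\perp\ff$, then $Lx=(0,x')$ and $x^\top G(y)x=-x'^\top K(y)x'$. This is nonpositive on $C$, which proves (c).

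\smallskip\noindent\emph{The converse.} Assume (c), let $K_C$ be a linear pencil defining $C$, and put
\[
A(y)=(\ff\ff^\top-G(y))\oplus K_C(y).
\]
This pencil has rank one at the origin. Let $y\in\intr C$ with $f(y)\ne0$. Every vector can be written as $x=\sigma\mm(y)/f(y)+x'$ with $x'\perp\ff$, and \eqref{eq:test} gives
\[
x^\top(\ff\ff^\top-G(y))x=\sigma^2(1-\gamma(y))-x'^\top G(y)x'.
\]
Hence $A(y)\succeq0$ exactly when $\gamma(y)\le1$. The closed convex sets $F$ and $\{A\succeq0\}$ lie in $C$ and agree on a dense open subset of $C$. Since $F$ has nonempty interior, they are equal.
\end{proof}

This completes the proof of Theorem~\ref{thm:A}. When $C$ is polyhedral, the inequality in \eqref{eq:test} need only be imposed on its extreme rays, and the test is one semidefinite feasibility problem.

\section{Polytopes and planar faces}\label{sec:low}
Theorem~\ref{thm:A} prescribes one cut and makes no attempt to keep the graph small. For polytopes we can prescribe all the cuts and attain the least order. In the plane we can prescribe all the cuts for an arbitrary body.

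\subsection{Polytopes}\label{sec:polytopes}
A polytope has a diagonal pencil, and sign changes alone force a matrix to be diagonal. No replication is needed.

\begin{proof}[Proof of Theorem~\ref{thm:B}]
\emph{Necessity.} Let $P$ be affinely isomorphic to a face $B\T(B)B^\top$ of $\Ell$, as in Lemma~\ref{lem:fitting}(i), and let $V$ correspond to its cut matrices. Let $B$ have $r$ columns. The affine hull of $\T(B)$ is defined by $n$ equations, so $n\ge\binom{r+1}2-k$. Lemma~\ref{lem:facets} gives $r\ge N$. Every point of $P$ is missed by some facet, so the same lemma makes every member of $V$ an apex. If $r=N$, it also shows that every apex has rank one and belongs to $V$. Thus $r\ge N+1$ whenever $V$ omits an apex.

\smallskip\noindent\emph{A diagonal pencil with the right cuts.} Let $V$ be a set of apexes, and let $\ell_1,\ldots,\ell_N\ge0$ be the facet inequalities. Distinct apexes $v,v'$ are missed by distinct facets, since otherwise $v-v'$ or $v'-v$ would be a recession direction. If $V$ contains every apex, put $r=N$. Otherwise put $r=N+1$, and let $\ell_{N+1}$ be the sum of the $\ell_j$ whose facets miss an apex outside $V$. In both cases $\Diag(\ell_1,\ldots,\ell_r)$ defines $P$, and it has rank one exactly at the points of $P$ that lie in $V$.

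\smallskip\noindent\emph{The rows.} The image $\mathcal L\subset\R^r$ of $(\ell_1,\ldots,\ell_r)$ is a $k$-dimensional affine space containing a positive vector. Its direction space contains no nonzero nonnegative vector, so it is orthogonal to a positive vector. Consequently $0\notin\mathcal L$, and the affine space $\{\mu:\mu^\top x=1\text{ for all }x\in\mathcal L\}$ is affinely spanned by finitely many positive vectors $\mu$. For each of them take all the rows
\[
b=(\pm\sqrt{\mu_1},\ldots,\pm\sqrt{\mu_r}).
\]
A symmetric matrix $Q$ satisfies all the equations $b^\top Qb=1$ exactly when $Q=\Diag(x)$ with $x\in\mathcal L$. This solution set has dimension $k$, so it is already defined by $n_0=\binom{r+1}2-k$ of the equations. Let $B$ consist of the corresponding rows. Then $\T(B)$ is affinely isomorphic to $P$, with its rank-one points at $V$.

\smallskip\noindent\emph{Nonnegative weights.} Suppose that some row $b$ of $B$ lies outside the span of the others, and choose $z\ne0$ orthogonal to the others. For every $z'\perp b$, the matrix $zz'^\top+z'z^\top$ solves the homogeneous equations, so it is diagonal. If $z_i\ne0$, this forces $z'_j=-z_jz'_i/z_i$ for all $j\ne i$. Hence $\dim b^\perp\le1$, contrary to $r\ge N\ge3$. Lemma~\ref{lem:fitting}(ii) now gives an instance on $n_0$ vertices, and repeating rows gives every larger order. Taking $V$ to be the set of all apexes proves the last assertion.
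\end{proof}

\subsection{Planar faces}\label{sec:plane}
With two variables, the block $K$ can be diagonalized. A second cut adds a further restriction: some graph vertices lie on the same side of both cuts and others do not.

\begin{proof}[Proof of Theorem~\ref{thm:C}]
\emph{One cut.} Put the cut point at the origin and choose coordinates with $C=\{|x|\le z\}$. In Lemma~\ref{lem:normal} we have $K(0,1)\succ0$, so a congruence gives $K=\Diag(z-\lambda_jx)$. Positivity on $C$ gives $|\lambda_j|\le1$. Write $h_j=\beta_j(z-\lambda_jx)+\eta_jx$. By \eqref{eq:gauge}, the gauge is a linear function plus $\sum_j\eta_j^2x^2/(z-\lambda_jx)$, as in (i).

Conversely, the body in (i) is defined by \eqref{eq:normal} with $a=\alpha z+\beta x$, $h_j=\sqrt{c_j}\,x$ and $K=\Diag(z-\lambda_jx)$, after adjoining the diagonal entries $z\pm x$. Theorem~\ref{thm:A} realizes it with one cut point.

\smallskip\noindent\emph{At least two cuts.} Distinct cut matrices have independent sign vectors. Take two of them as the first two columns of $B$ in Lemma~\ref{lem:fitting}(i), so that $E_{11},E_{22}\in\T(B)$. After row sign changes, the rows are $(1,\sigma_i,c_i^\top)$ with $\sigma_i=\pm1$, and both signs occur. There are at least three columns, since otherwise $\T(B)$ is a segment.

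Choose a positive definite $Q_0\in\T(B)$. The affine hull of $\T(B)$ is spanned by $E_{11},E_{22},Q_0$. Block elimination, which leaves the first two columns of $B$ unchanged, reduces $Q_0$ to the direct sum of a $2\times2$ block and an identity matrix. Hence there are constants $\rho,\mu$ with
\begin{equation}\label{eq:twocuts}
\aff\T(B)=\left\{\begin{pmatrix}p&\rho t\\\rho t&q\end{pmatrix}\oplus tI:p+q+\mu t=1\right\}.
\end{equation}
Changing the sign of the second column if necessary, assume $\rho\ge0$. The row equations say that $\|c_i\|^2=\mu-2\sigma_i\rho$, so $\mu\ge2\rho$.

If $\mu=2\rho$, then $c_i=0$ whenever $\sigma_i=1$. The quadratic form $(\xi_1+\xi_2)\xi_3$ then vanishes at every row $\xi$. Its matrix is a direction of $\aff\T(B)$ that is not block diagonal, contradicting \eqref{eq:twocuts}. Thus $\mu>2\rho$. Put
\[
x=p-q,\qquad z=(\mu+2\rho)t,\qquad \theta=\frac{\mu-2\rho}{\mu+2\rho}\in(0,1].
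\]
The matrix in \eqref{eq:twocuts} is positive semidefinite exactly when $t\ge0$ and $1-\mu t\ge(x^2+4\rho^2t^2)^{1/2}$. This is the body in (ii). A third point of rank one requires $t>0$ and $p=q=\rho=0$. Then $\theta=1$, and we are in case (iii).

\smallskip\noindent\emph{Attainment.} Triangles are covered by Theorem~\ref{thm:B}. For $0<\theta<1$, take the four rows $(1,1,\pm\sqrt\theta)$ and $(1,-1,\pm1)$. They give \eqref{eq:twocuts} with $\rho=(1-\theta)/4$ and $\mu=(1+\theta)/2$. They satisfy a linear relation with coefficients $1,-1,-\sqrt\theta,\sqrt\theta$, so Lemma~\ref{lem:fitting}(ii) applies.
\end{proof}

\begin{example}
The two-dimensional face in \cite[Example~4.3]{BCN} is the case $\theta=1/4$. By contrast, consider the half-disc defined by
\[
\begin{pmatrix}1+x&z\\z&1-x\end{pmatrix}\oplus[z]\succeq0.
\]
This pencil has rank one at both corners. Theorem~\ref{thm:A} realizes the half-disc by a simple graph with either corner as the optimal cut. Theorem~\ref{thm:C} shows that no instance makes both corners cuts. Thus condition (b) does not extend to several vertices at once.
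\end{example}

\section{A spectrahedron excluded by von Neumann's inequality}\label{sec:example}
We first choose a rational function that violates von Neumann's inequality, and then make a piece of its graph the far side of a spectrahedron. Write $\mathbb D$ for the open unit disc and $\mathbb T$ for the unit circle.

Kaijser and Varopoulos \cite[Addendum]{Var74} showed that $\sum_jz_j^2-2\sum_{j<l}z_jz_l$ has maximum modulus $5$ on $\overline{\mathbb D}^3$, but has norm $3\sqrt3$ at a triple $T=(T_1,T_2,T_3)$ of commuting $5\times5$ contractions. Every product of three of these matrices is zero. Let $p$ be $10/51$ times that polynomial. Then $|p|<1$ on $\overline{\mathbb D}^3$ and $\|p(T)\|>1$. Following the construction in \cite[Example~5.1]{GKW13}, put
\[
q(z)=1+(z_1z_2z_3)^2p(1/z_1,1/z_2,1/z_3),\qquad
\widetilde q(z)=(z_1z_2z_3)^2+p(z),\qquad \varphi=\widetilde q/q.
\]
The polynomial $q$ has no zero on $\overline{\mathbb D}^3$, and $|\varphi|=1$ on $\mathbb T^3$. Hence $|\varphi|<1$ on $\mathbb D^3$. All terms of degree at least three vanish at $T$, so
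\begin{equation}\label{eq:violation}
\|\varphi(T)\|=\|p(T)\|>1.
\end{equation}

\begin{lemma}\label{lem:unitary}
There are a unitary matrix $U$ and a block matrix $Z(z_0,z)=z_0I\oplus z_1I\oplus z_2I\oplus z_3I$ such that $\Delta=\det(I-UZ)$ vanishes whenever $\widetilde q(z)\ne0$ and $z_0=q(z)/\widetilde q(z)$.
\end{lemma}

Appendix~\ref{app:unitary} proves the lemma. The determinant may have other factors, so we work near a point that they avoid.

\begin{proof}[Proof of Theorem~\ref{thm:D}]
\emph{Isolating the graph.} Write $\varphi=q_2/q_1$ in lowest terms. The irreducible polynomial $q_1-z_0q_2$ divides $\Delta$, and $\Delta(0)=1$. Remove all its powers to obtain $\Delta'$. The rational function $\Delta'(1/\varphi(z),z)$ is not identically zero, so it is nonzero at some $\zeta\in\mathbb T^3$. Put $\zeta_0=e^{\ii\varepsilon}/\varphi(\zeta)$, where $\varepsilon\in(0,\pi)$ is so small that $\Delta'(\cdot,\zeta)$ has no zero on the closed short arc from $1/\varphi(\zeta)$ to $\zeta_0$. In particular, $\Delta(\zeta_0,\zeta)\ne0$.

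Let $\kappa(s)=(s-\ii)/(s+\ii)$, and substitute $z_j=\zeta_j\kappa(x_j)$ for $0\le j\le3$. Write $x=(x_1,x_2,x_3)$. With $U'=UZ(\zeta_0,\zeta)$, the matrix $S=\ii(I-U')^{-1}(I+U')$ is Hermitian, and
\[
I-UZ(z_0,z)=(I-U')\bigl(Z(x_0,x)+S\bigr)\bigl(Z(x_0,x)+\ii I\bigr)^{-1}.
\]
The equation $z_0=1/\varphi(z)$ becomes $x_0=\psi(x)$, where
\begin{equation}\label{eq:psi}
\psi=\ii\,\frac{\zeta_0\varphi+1}{\zeta_0\varphi-1},\qquad\text{equivalently}\qquad \zeta_0\varphi=\kappa(-\psi).
\end{equation}
This is a real rational function. It tends to $\cot(\varepsilon/2)>0$ as $x_1,x_2,x_3\to+\infty$.

Take $\Lambda>\|S\|$ large, so that $\psi$ is positive and bounded on $[\Lambda,\infty)^3$, and let $x$ lie in this set. As $x_0$ increases from $\psi(x)$ to $+\infty$, the point $z_0$ runs along the short arc from $1/\varphi(z)$ to $\zeta_0$. By compactness, $\Delta'(\cdot,z)$ has no zero on this arc if $\Lambda$ is large enough. Hence $\psi(x)$ is the largest real root of $\det(Z(x_0,x)+S)$ in $x_0$. The matrix is positive definite for $x_0\ge\Lambda$, so
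\begin{equation}\label{eq:epigraph}
Z(x_0,x)+S\succeq0\quad\Longleftrightarrow\quad x_0\ge\psi(x)\qquad(x\in[\Lambda,\infty)^3).
\end{equation}

\smallskip\noindent\emph{The body.} Define
\begin{align*}
C&=\{(t,x)\in\R^4:t\ge0,\ \ x_j\ge\Lambda t\ (1\le j\le3),\ \ x_1+x_2+x_3\ge(3\Lambda+1)t\},\\
F&=\{(t,x)\in C:Z(1-t-x_1-x_2-x_3,\,x)+tS\succeq0\}.
\end{align*}
A Hermitian matrix inequality is equivalent to a real symmetric one of twice the order, so $F$ is a spectrahedron. By \eqref{eq:epigraph}, a point of $\intr C$ lies in $F$ exactly when
\[
\gamma(t,x):=t+x_1+x_2+x_3+t\psi(x/t)\le1.
\]
Since $\psi$ is positive and bounded, $F$ is compact and contains a neighborhood of the origin in $C$. Thus the origin is a vertex, with tangent cone $C$ and rational gauge $\gamma$.

The cone $C$ is an orthant with one extreme ray cut off, and each of its five inequalities defines a facet of $F$. Any four of the five linear forms are independent. Every nonzero point of $F$ is therefore missed by at least two facets, and by Lemma~\ref{lem:facets} it cannot be a cut point.

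\smallskip\noindent\emph{Excluding the origin.} Suppose that $0$ is a cut point, and take the pencil $A$ of Lemma~\ref{lem:normal}. The points $(0,e_j)$ lie in $F$, so the matrices $R_j=A(0,e_j)$ and their lower blocks $K(0,e_j)$ are positive semidefinite. Write $w(x)$ for the vector $w$ of \eqref{eq:kernel} at $(1,x)$. That identity becomes
\begin{equation}\label{eq:null}
\Bigl(\psi(x)E_{00}+A(1,0)+\sum_{j=1}^3x_jR_j\Bigr)w(x)=0.
\end{equation}

Now let all $x_j$ have positive imaginary part, so that $z\in\mathbb D^3$ and $\operatorname{Im}\psi<0$. If $K(1,x)\eta=0$, taking the imaginary part of $\eta^*K(1,x)\eta$ gives $K(0,e_j)\eta=0$ for each $j$. Then $K(1,0)\eta=0$ as well, and $\eta=0$ because $K$ has positive definite values. Hence $w$ is holomorphic on this domain.

Multiply \eqref{eq:null} on the left by $w(x')^*$, and subtract the conjugate of the same expression with $x$ and $x'$ exchanged. The first coordinate of $w$ is one, so
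\[
-\psi(x)+\overline{\psi(x')}=\sum_j(x_j-\overline{x_j'})\,w(x')^*R_jw(x).
\]
Use \eqref{eq:psi} and the identity
\[
1-\kappa(s)\overline{\kappa(s')}=\frac{-2\ii(s-\overline{s'})}{(s+\ii)\overline{(s'+\ii)}}.
\]
For $z,z'\in\mathbb D^3$ we obtain
\[
1-\overline{\varphi(z')}\varphi(z)=\sum_j(1-\overline{z_j'}z_j)\,g_j(z')^*g_j(z),
\qquad g_j=\frac{x_j+\ii}{\ii-\psi}\,R_j^{1/2}w.
\]
The entries $g_{jl}$ of $g_j$ are holomorphic on $\mathbb D^3$. Expand both sides at the origin, and replace each monomial $\overline{z'}^{\beta}z^\alpha$ by $(T^\beta)^*T^\alpha$. Only finitely many terms survive, and
\[
I-\varphi(T)^*\varphi(T)=\sum_{j,l}g_{jl}(T)^*(I-T_j^*T_j)g_{jl}(T)\succeq0.
\]
This contradicts \eqref{eq:violation}. No realization of $F$ has a cut point, so none is exact.
\end{proof}

\section{Conclusion and further questions}\label{sec:conclusion}
Exactness imposes one condition on the shape of an optimal face: a defining pencil must have rank one at a vertex. This makes the gauge rational and forces polyhedral faces to be pyramids, while a facet away from the cut can be any compact spectrahedron. Uniqueness of the optimal cut and strict complementarity exclude no further shapes. Passing to simple graphs excludes only the bodies with no semialgebraic copy over $\Q$.

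We have not described the possible sets of cut points of a curved body in dimension three or more. The half-disc shows that a common pencil of rank one at those points is not enough. We also do not know the least order of a graph realizing a given curved body, or the least dimension of an example as in Theorem~\ref{thm:D}. Finally, Lemma~\ref{lem:algebraic} gives up strict complementarity in order to select an algebraic conjugate. Which bodies are realized by exact simple graphs that are also strictly complementary?

\appendix
\section{A unitary determinantal multiple}\label{app:unitary}
Determinantal multiples have been obtained from positivity certificates for polynomials with no zero on the closed polydisc \cite{GKVW16} and for hyperbolic polynomials without real singularities \cite{Kummer17}. We follow the same strategy for the function $\varphi$, ending with the standard isometry argument of \cite{Agler90}.

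Identify each $z_j$ with a point of the unit sphere $S^2$ by stereographic projection, and put
\[
\Omega(z)=\prod_{j=1}^3(1+|z_j|^2).
\]
We use the following case of a theorem of Catlin and D'Angelo \cite{CD99}: if a real polynomial function on $(S^2)^3$ is strictly positive, then for every large $m$ it equals $\|h(z)\|^2/\Omega(z)^m$ for a vector $h$ of holomorphic polynomials.

\begin{proof}[Proof of Lemma~\ref{lem:unitary}]
Let
\[
\mu_j=\frac{1-|z_j|^2}{1+|z_j|^2},\qquad \nu=\frac{|q|^2-|\widetilde q|^2}{\Omega^2}.
\]
The $\mu_j$ are the height coordinates of the three spheres. The function $\nu$ is also polynomial on $(S^2)^3$, because $q$ and $\widetilde q$ have degree at most two in each variable. We first write $\nu=\sum_j\mu_jk_j$ with strictly positive polynomials $k_j$.

\smallskip\noindent\emph{On the torus.} Fix two coordinates on $\mathbb T$. By Rouch\'e's theorem, $\widetilde q$ has two zeros in $\mathbb D$ as a function of the third. Thus $\varphi$ restricts to a nonconstant finite Blaschke product, whose modulus has positive radial derivative on $\mathbb T$.

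The function $\nu$ vanishes on $\mathbb T^3=\{\mu=0\}$. The ideal of a product of circles is generated by their equations, and these equal $-\mu_j^2$ on the spheres. Hence $\nu=\mu^\top k^0$ for a polynomial vector $k^0$. Moving one coordinate radially shows that $k^0>0$ on $\mathbb T^3$.

\smallskip\noindent\emph{Away from the torus.} If $\mu\ge0$ and $\mu\ne0$, then $\nu>0$. Otherwise the maximum principle would make $\varphi$ constant in the coordinates that lie in $\mathbb D$, and by continuity one of the Blaschke products above would be constant. The reflection $z_j\mapsto1/\bar z_j$ negates both $\mu$ and $\nu$, so $\mu\le0$ and $\mu\ne0$ imply $\nu<0$. If $\mu$ has entries of both signs, then $\mu^\top k$ takes every real value on positive vectors $k$.

Consequently, at each point with $\mu\ne0$ there is a vector $k>0$ with $\mu^\top k=\nu$. The difference $k-k^0$ is orthogonal to $\mu$, so it equals $\Sigma\mu$ for a skew-symmetric matrix $\Sigma$. Thus at every point of $(S^2)^3$, the skew-symmetric matrices with $k^0+\Sigma\mu>0$ form a nonempty convex set, and each of them also works at nearby points. A partition of unity gives a continuous choice of $\Sigma$, and the Stone--Weierstrass theorem gives a polynomial one. The vector $k=k^0+\Sigma\mu$ is then strictly positive and satisfies $\nu=\mu^\top k$.

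\smallskip\noindent\emph{The unitary matrix.} Apply the Catlin--D'Angelo theorem to the three functions $k_j$ with a common $m\ge1$, and multiply $\nu=\mu^\top k$ by $\Omega^{m+1}$. Each factor $1+|z_j|^2$ is a squared norm of a polynomial vector, and such squared norms are closed under products. We obtain polynomial vectors $h_0,\ldots,h_3$, with $\|h_0\|^2=\Omega^{m-1}$, such that
\[
\|h_0\|^2(|q|^2-|\widetilde q|^2)=\sum_{j=1}^3(1-|z_j|^2)\|h_j\|^2.
\]
The vectors $\xi=(\widetilde qh_0,h_1,h_2,h_3)$ and $\xi'=(qh_0,z_1h_1,z_2h_2,z_3h_3)$ therefore have equal norms throughout $\mathbb C^3$. Comparing coefficients of $z^\alpha\bar z^\beta$ shows that their coefficient vectors have the same Gram matrix. Hence $U\xi'=\xi$ for a constant unitary matrix $U$. If $\widetilde q(z)\ne0$ and $z_0=q(z)/\widetilde q(z)$, then $\xi\ne0$ and $Z\xi=\xi'$. Thus $(I-UZ)\xi=0$.
\end{proof}

\end{document}
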